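\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\grid}{grid}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\polylog}{polylog}

\title{The Spectrum of Speedups over Random Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random search is the standard baseline for hyperparameter optimization.
Nishihara, Lopez-Paz, and Bottou showed that no policy for choosing among $K$ sampling distributions improves on the guarantee of round robin, and they asked what can be gained from assumptions on the objective.
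We classify such assumptions.
Take any class of objectives on $d$ hyperparameters that is closed under increasing transformations of the cost, and count the evaluations needed in the worst case to match $T$ draws from the best of $K$ product distributions.
We prove that this number is either exactly $KT$ for all $K$ and $T$, or at most $KT^{1-1/d}$ up to logarithmic factors.
A combinatorial dimension of the class decides which case holds.
We then determine all the growth exponents that occur.
They are $0$, $1/d$, $1$, and, for $d\ge3$, every real number in $[1/(d-1),1-1/d]$.
Objectives with a sweet spot in each hyperparameter have exponent exactly $1-1/d$.
For reaching a given quantile with fixed confidence, the same list of exponents holds for arbitrary classes.
\end{abstract}

\section{Introduction}

In hyperparameter optimization, we minimize an expensive function $f\colon\Omega_1\times\cdots\times\Omega_d\to[0,1]$ by evaluating it one point at a time.
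Random search \citep{bergstra2012} places a distribution on each hyperparameter, draws $T$ independent configurations, and keeps the best.
It reaches a quantile of order $1/T$ whatever the objective is.
A more elaborate optimizer can promise more only by assuming something about $f$.

\citet{nishihara2016} made this concrete for the problem of choosing among $K$ sampling distributions.
They defined the \emph{extreme regret} of a policy as the factor by which it is slower than the best distribution, and they proved that the factor $K$ achieved by round robin cannot be improved.
They left open what assumptions on the objective would help.
They suggested coordinate-wise quasiconvexity, since hyperparameters tend to have sweet spots.

This suggestion is a good first test.
Say that $f\colon[0,1]^d\to[0,1]$ \emph{has sweet spots} if, whenever $v$ lies strictly between $u$ and $w$ on an axis-parallel line, $f(u)<f(v)$ implies $f(v)<f(w)$.
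This is coordinate-wise quasiconvexity with no plateau above the minimum of a line.
In particular, sublevel sets meet axis-parallel lines in intervals.
Given $n\ge2$ points on such a line, comparing two adjacent middle points lets us discard one half, so a \emph{line search} finds the best point in $2\lceil\log n\rceil$ evaluations.
(Logarithms are in base two.)

\begin{lemma}\label{lem:lines}
Let $n\ge d\ge2$, and let $P$ be a product distribution on $[0,1]^d$.
There is a randomized choice of $(d+1)n^{d-1}$ line searches, each over $n$ points, whose best value $Y$ satisfies
$\Pr[Y>y]\le P(f>y)^{n^d}$
for every $y$ and every $f$ with sweet spots.
\end{lemma}

\begin{proof}
Composing with the quantile functions of the marginals, we may take $P$ to be uniform.
Sublevel sets still meet lines in intervals, and line searches still work once repeated points are dropped.
A \emph{comb} is a set of $n$ points of $[0,1]$ with spacing $1/n$ and a uniformly random offset.
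Draw one comb $N$, and minimize $f$ over $N^d$ with $n^{d-1}$ line searches.
Then do the following $n^{d-1}$ times for each $j$, independently.
Draw the coordinates before $j$ uniformly from $N$, draw those after $j$ uniformly from $[0,1]$, and search a fresh comb in coordinate $j$.

Condition on $N$.
Let $p_j$ be the probability of $S=\{f\le y\}$ when the first $j$ coordinates are uniform on $N$ and the others are uniform on $[0,1]$.
If $p_d>0$, we surely find $S$, so suppose that $p_d=0$.
A random line in direction $j$ meets $S$ in an interval of some length $\ell$.
This interval contains at least $n\ell-\min\{n\ell,1\}$ points of $N$, and a fresh comb hits it with probability $\min\{n\ell,1\}$.
So a search in direction $j$ finds $S$ with probability $q_j\ge n(p_{j-1}-p_j)$, and $\sum_jq_j\ge np_0$.
The AM--GM and Bernoulli inequalities give $\prod_j(1-q_j)\le(1-np_0/d)^d\le(1-p_0)^n$.
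Raise this to the power $n^{d-1}$.
\end{proof}

Sweet spots therefore let us match $T$ random draws with about $T^{1-1/d}$ evaluations.
One might expect weaker assumptions to give a range of smaller gains, such as a factor of two, a factor of $\log T$, or a smaller power of $T$.
We show that they do not.
Theorem~\ref{thm:main} applies to every assumption that depends only on how the objective ranks the configurations.
If such an assumption saves even one evaluation over round robin in the worst case, for a single $K$ and $T$, then it saves a factor of $T^{1/d}$, up to logarithms, for all $K$ and $T$.
The theorem also identifies the assumptions for which this happens.

There are further gaps, and Theorem~\ref{thm:spectrum} lists all the possible rates.
With two hyperparameters, matching $T$ draws takes $T$, $\sqrt T$, or $1$ evaluations, up to logarithmic factors.
With three, the exponent is $0$, $1/3$, $1$, or any real number in $[1/2,2/3]$.

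\section{The Setting}

Let $\Omega=\Omega_1\times\cdots\times\Omega_d$.
We model an assumption as a nonempty class $\F$ of functions from $\Omega$ to $[0,1]$.
An \emph{instance} consists of a feasible set $X=X_1\times\cdots\times X_d\subseteq\Omega$, product distributions $P_1,\ldots,P_K$ on $X$, and an objective $f\in\F$.
The set $X_j$ is the range or list of values allowed for the $j$th hyperparameter.
Arbitrary feasible sets and distributions are covered by the case $d=1$.

A \emph{policy} knows $\F$, $X$, and $P_1,\ldots,P_K$, but not $f$.
It evaluates $f$ at points of $X$, which it may choose adaptively and at random.
Let $Y_n$ be the smallest of the first $n$ values.\footnote{All objectives and feasible sets are measurable. We also assume that the cuts used in Section~\ref{sec:slices} and Appendix~\ref{app:general} depend measurably on the sampled points. This is automatic when $\Omega$ is countable.}
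The \emph{single-armed oracle} runs random search with the best of the $K$ distributions.
Its expected cost is
\[
V_T=\min_k\ \E_{\omega_1,\ldots,\omega_T\sim P_k}\Big[\min_{t\le T}f(\omega_t)\Big].
\]

\begin{definition}\label{def:regret}
Following \citet{nishihara2016}, the \emph{extreme regret} of a policy on an instance is
\[
R_T=\frac1T\min\{n\ge1:\E Y_n\le V_T\}.
\]
The \emph{minimax extreme regret} $\rho_T(\F)$ is the infimum over policies of the supremum of $R_T$ over instances.
The dependence on $K$ is left implicit.
\end{definition}

Thus $T\rho_T$ is the number of evaluations needed to match $T$ draws.
Round robin gives $\rho_T\le K$.
For upper bounds, we say that a procedure \emph{dominates $T$ draws from $P$} if its best value $Y$ satisfies $\Pr[Y>y]\le P(f>y)^T$ for all $y$ and all $f\in\F$.
Integrating over $y$ then compares the expectations.

\begin{definition}
The class $\F$ is \emph{ordinal} if $\varphi\circ f\in\F$ for every $f\in\F$ and every continuous, strictly increasing $\varphi\colon[0,1]\to[0,1]$.
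\end{definition}

Continuity, monotonicity, quasiconvexity, low effective dimension, and sweet spots all define ordinal classes.
Other classes are treated in Theorem~\ref{thm:general}.

\subsection{Relation to the Extreme Bandit Setting}

An extreme bandit policy picks an index $k$ and sees only the cost of a draw from $P_k$.
No assumption that admits the objective $f(\omega)=\omega_1$ can help such a policy, because this one objective induces every tuple of cost distributions as the $P_k$ vary.
To study assumptions on the objective, we therefore keep the oracle and the regret but let the policy choose the hyperparameters.
Our lower bounds apply to extreme bandit policies as a special case.

We take the worst instance at each horizon, whereas \citet{nishihara2016} fix the instance and let $T\to\infty$.
Our upper bounds are uniform over instances and hold for policies that do not know $T$, so they apply in both senses.
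In our lower bounds, the instance depends on $T$.

\section{Haystacks}

For a finite set or list $A$ of points, let $\grid(A)$ be the smallest product set containing $A$.
It consists of all recombinations of the coordinates of points of $A$.
An \emph{$r$-slice} of a product set is obtained by fixing $d-r$ coordinates and leaving the other $r$ \emph{free}.

\begin{definition}[haystack]\label{def:haystack}
A finite set $A\subseteq\Omega$ is a \emph{haystack} for $\F$ if there are witnesses $f_0\in\F$ and $f_a\in\F$, for $a\in A$, such that with $G_a=\grid(A\setminus\{a\})$,
\[
f_a=f_0\ \text{ on }G_a\qquad\text{and}\qquad f_a(a)<\min_{G_a}f_a .
\]
\end{definition}

Each point of a haystack may hide a needle that cannot be detected by recombining the other points.
We take $\min\emptyset=\infty$.
Subsets of haystacks are haystacks.

\begin{definition}[haystack dimension]
The \emph{haystack dimension} of $\F$ is the least $m\in\{1,\ldots,d\}$ for which there are arbitrarily large haystacks, each contained in some $m$-slice of $\Omega$.
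It is $\infty$ if there is no such $m$.
\end{definition}

Enlarging the class can only decrease its haystack dimension.

\begin{example}\label{ex:plateau}
On $[0,1]^d$, let $f_0=1$ and $f_a(x)=\min\{1,\|x-a\|/h\}$.
For small $h$, these functions make any finite subset of an axis-parallel line a haystack.
So the continuous functions have $m=1$, and so do the coordinate-wise quasiconvex functions if plateaus are allowed.
\end{example}

\begin{example}\label{ex:needles}
For $H\subseteq\mathbb N^d$, let $\F_H$ consist of the functions on $\mathbb N^d$ that are constant, except possibly for a smaller value at one point of $H$.
This class is ordinal.
If $H$ is the diagonal, then the haystacks with at least two points are subsets of $H$, and every finite subset of $H$ is a haystack.
Hence $m=d$.
\end{example}

For ordinal classes, only the order of the values matters.
Two functions \emph{order a set alike} if all comparisons between its points, including ties, have the same outcome under both.

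\begin{lemma}\label{lem:rescale}
If $\F$ is ordinal, then in Definition~\ref{def:haystack} it suffices that $f_a$ and $f_0$ order $G_a$ alike, instead of being equal there.
Moreover, for every $\eta\in(0,1/2)$, a haystack has witnesses with $f_0\ge1-\eta$ and $f_a(a)=\eta$ for all $a$.
\end{lemma}

\begin{proof}
Rescale $f_0$ into $[1-\eta,1-\eta/2]$.
Compose $f_a$ with a piecewise linear, strictly increasing map that sends $f_a(a)$ to $\eta$ and sends $f_a(x)$ to $f_0(x)$ for each $x\in G_a$.
\end{proof}

\section{Main Result}

\begin{theorem}\label{thm:main}
Let $\F$ be an ordinal class with haystack dimension $m$.
There is a constant $C$, depending only on $\F$, such that the following hold for all $K,T\ge1$.
\begin{enumerate}[label=(\Alph*)]
\item If $m=1$, then $\rho_T(\F)=K$.
\item If $2\le m\le d$, then
\[
\frac{K}{4m}\,T^{1/m}\ \le\ T\rho_T(\F)\ \le\ CK\,T^{1-(m-1)/d}\log^C(2T).
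\]
\item If $m=\infty$, then $T\rho_T(\F)\le C\log^C(2KT)$.
\end{enumerate}
The upper bounds are attained by policies that do not know $T$ and use only comparisons between values.
They also hold against an oracle that knows $f$ and chooses its $T$ draws adaptively among the $K$ distributions.
\end{theorem}

So either round robin is exactly optimal, or extreme regret tends to zero at a polynomial rate.
For fixed $K$, define the \emph{exponent} of $\F$ as $\limsup_T\log(T\rho_T(\F))/\log T$.
Let
\[
\Theta_d=\Big\{0,\ \frac1d,\ 1\Big\}\cup\Big[\frac1{d-1},\ 1-\frac1d\Big],
\]
where the interval is omitted for $d\le2$.

\begin{theorem}\label{thm:spectrum}
For every $K$ and $d$, the set of exponents of ordinal classes on products of $d$ sets is exactly $\Theta_d$.
\end{theorem}

Sweet spots sit at the edge of the top gap, so Lemma~\ref{lem:lines} is optimal up to a logarithm.

\begin{theorem}\label{thm:sweet}
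Let $d\ge2$, and let $\mathcal S$ be the class of functions on $[0,1]^d$ with sweet spots.
There are $c_d,C_d>0$ such that for all $K$ and all $T\ge(4d)^d$,
\[
c_dKT^{-1/d}\le\rho_T(\mathcal S)\le C_dKT^{-1/d}\log T .
\]
The lower bound holds even for continuous objectives, with $X=[0,1]^d$ and each $P_k$ uniform on a cube.
\end{theorem}

Finally, we can drop ordinality if we ask for the kind of guarantee that is usually stated for random search.
Take $K=1$ and $0<\epsilon<1$.
Let $Q_\epsilon(\F)$ be the least $n$ such that some policy, on every instance, achieves $P_1(f<Y_n)\le\epsilon$ with probability at least $0.95$.

\begin{theorem}\label{thm:general}
Let $\F$ be any class, with haystack dimension $m$.
There is a constant $C$ such that for all $\epsilon$,
\[
\frac{\epsilon^{-1/m}}{3m}\le Q_\epsilon(\F)\le C\epsilon^{-1+(m-1)/d}\log\frac2\epsilon\quad\text{if }m\le d,
\qquad
Q_\epsilon(\F)\le C\log\frac2\epsilon\quad\text{if }m=\infty .
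\]
The set of possible values of $\limsup_{\epsilon\to0}\log Q_\epsilon(\F)/\log(1/\epsilon)$ is exactly $\Theta_d$.
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proofmain} and Theorem~\ref{thm:spectrum} in Section~\ref{sec:proofspectrum}.
Theorems~\ref{thm:sweet} and~\ref{thm:general} are proved in Appendices~\ref{app:sweet} and~\ref{app:general}.

The main difficulty is the upper bound in Theorem~\ref{thm:main}(B).
Random search misses a sublevel set of mass $p$ with probability $(1-p)^T$.
An increasing transformation can make the expected cost depend almost entirely on this probability.
We must therefore match it even when it is exponentially small, and we have far fewer than $T$ evaluations.

The plan follows Lemma~\ref{lem:lines}.
Lemma~\ref{lem:solve} replaces line search by exact minimization over $(m-1)$-slices.
A sublevel set that is thin in these slices must meet many of them, and so random slices find it.
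If it is thick, we want to restrict a coordinate to a short fixed list without losing the set.
A comb does this for intervals.
Lemma~\ref{lem:net} constructs such a list for an arbitrary class, using only the absence of large haystacks.

\subsection{Lower Bound on the Performance of Any Policy}

\begin{lemma}\label{lem:hide}
Let $A$ be a haystack in an $m$-slice.
Fix the feasible set $\grid(A)$, any distributions on it, a policy, and $n\ge1$.
There is $a\in A$ such that, on the objective $f_a$, the first $n$ evaluations all lie in $G_a$ with probability at least $1-mn/|A|$.
\end{lemma}

\begin{proof}
We may assume $|A|\ge2$.
A point of $\grid(A)$ lies outside $G_a$ only if, in some free coordinate, it agrees with $a$ and with no other point of $A$.
This happens for at most $m$ choices of $a$.
Run the policy on $f_0$.
By averaging, there is an $a$ such that the run leaves $G_a$ within $n$ steps with probability at most $mn/|A|$.
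With the same random choices, the runs on $f_0$ and $f_a$ agree until they leave $G_a$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\F$ be ordinal with haystack dimension $m\le d$.
Then $T\rho_T\ge KT^{1/m}/(4m)$.
If $m=1$, then $\rho_T\ge K$.
\end{lemma}

\begin{proof}
Take a haystack $A$ of size $Kb$ in an $m$-slice, with the witnesses of Lemma~\ref{lem:rescale}.
Split it into sets $A_1,\ldots,A_K$ of size $b$, and let $P_k$ be uniform on $\grid(A_k)$.
Every $a\in A$ has mass at least $b^{-m}$ under some $P_k$.
For the objective $f_a$ given by Lemma~\ref{lem:hide}, we have
\[
V_T\le\eta+(1-b^{-m})^T
\qquad\text{and}\qquad
\E Y_n\ge(1-\eta)\Big(1-\frac{mn}{Kb}\Big).
\]
Choose $b=\lfloor T^{1/m}\rfloor$, $\eta=1/20$, and $n=\lfloor Kb/(2m)\rfloor$.
Then $V_T\le1/20+1/e<19/40\le\E Y_n$, so $TR_T\ge n+1\ge KT^{1/m}/(4m)$.
The inequality $TR_T\ge n+1$ is trivial when $n=0$.

If $m=1$, choose $n=KT-1$ instead.
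Then $1-n/(Kb)=1-T/b+1/(Kb)$, while $(1-1/b)^T\le1-T/b+T^2/b^2$.
Taking $b>KT^2$ and then $\eta$ small gives $\E Y_n>V_T$.
Hence $TR_T\ge KT$.
\end{proof}

\subsection{Minimizing over a Slice}\label{sec:slices}

Throughout Sections~\ref{sec:slices}--\ref{sec:upper}, the class $\F$ is ordinal.
We fix $1\le r\le d$ and $s\ge1$ such that no $r$-slice of $\Omega$ contains a haystack with more than $s$ points.
Implicit constants depend only on $d$ and $s$, and $\polylog M$ denotes a quantity bounded by $C\log^CM$ for such a constant $C$.

We work on a finite grid.
Fix $M\ge2$ and lists $\xi_j(1),\ldots,\xi_j(M)\in X_j$, with repetitions allowed.
A point $x\in[M]^d$ stands for the configuration $\xi(x)=(\xi_1(x_1),\ldots,\xi_d(x_d))$, and we write $f(x)$ for $f(\xi(x))$.
A \emph{slice} now means an $r$-slice of $[M]^d$.

For a slice $L$, a list $A\in L^s$, and $f\in\F$, define the \emph{cut}
\[
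\cut_f(L,A)=\Big\{x\in L:\ g(x)\ge\min_{\grid(A)}g\ \text{ for all $g\in\F$ such that $g$ and $f$ order $\grid(A)$ alike}\Big\}.
\]
These are the points that we can rule out after evaluating $\grid(A)$.
In particular, $f\ge\min_{\grid(A)}f$ on the cut.
A cut depends on $f$ only through the order of at most $s^r$ points.
So there are $M^{O(1)}$ cuts in total, over all $L$, $A$, and $f$.

\begin{lemma}\label{lem:cut}
Let $\mu$ be a distribution on a slice $L$, and let $f\in\F$.
If $A$ consists of $s$ independent draws from $\mu$, then $\E\,\mu(\cut_f(L,A))\ge1/(s+1)$.
\end{lemma}

\begin{proof}
Among any $s+1$ points of $L$, one lies in the cut of the other $s$.
This is clear if two of them stand for the same configuration.
Otherwise, if none did, then by Lemma~\ref{lem:rescale} they would form a haystack of size $s+1$ in an $r$-slice of $\Omega$.
Apply this to $s+1$ independent draws from $\mu$, and use symmetry.
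\end{proof}

\begin{lemma}\label{lem:solve}
A deterministic procedure evaluates a minimizer of $f$ on any given slice $L$ using $O(\log^{r+1}M)$ evaluations.
\end{lemma}

\begin{proof}
We maintain a set $Z\subseteq L$, initially $L$, such that no point of $L\setminus Z$ is better than the best point evaluated.
While $Z$ is nonempty, choose a list $B$ of $O(\log M)$ points of $Z$ such that the densities of every cut in $B$ and in $Z$ differ by at most $1/(2s+2)$.
Such a list exists by Hoeffding's inequality and a union bound over the cuts.
Evaluate $\grid(B)$, which reveals $\cut_f(L,A)$ for every $A\in B^s$.
By Lemma~\ref{lem:cut}, one of these cuts has density at least $1/(s+1)$ in $B$, and hence at least $1/(2s+2)$ in $Z$.
Remove it from $Z$.
After $O(\log M)$ rounds, $Z$ is empty.
\end{proof}

\subsection{A Net for All Sublevel Sets}

We will need to recombine random points of a set $W$ without landing in a much smaller set.
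This can fail for $W$ itself.
For example, if $W$ is a cross in the plane, recombination often produces its center.
It holds after we pass to a large subset.
Define
\[
\Lambda=(1+r\log M)^{2^r},\qquad \Gamma=(2s\Lambda)^{r+1},\qquad \gamma=\frac1{8r(s+1)\Gamma}.
\]
Note that $\Lambda$, $\Gamma$, and $1/\gamma$ are $\polylog M$.

\begin{lemma}\label{lem:spread}
Every nonempty $W\subseteq[M]^r$ has a subset $W'$ with $|W'|\ge|W|/\Lambda$ and the following property.
If $A$ consists of $s$ independent uniform points of $W'$, then $\Pr[x\in\grid(A)]\le\Gamma/|W|$ for every $x$.
\end{lemma}

\begin{proof}
For $I\subseteq[r]$, let $\pi_I$ be the projection onto the coordinates in $I$.
For $w\in W$, let $n_I(w)\in[1,M^r]$ be the number of points of $W$ with the same projection as $w$.
By the pigeonhole principle, there are powers of two $\Delta_I$ and a set $W'$ of size at least $|W|/\Lambda$ on which $\Delta_I\le n_I<2\Delta_I$ for all $I$.
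Then $\Delta_I|\pi_IW'|\le|W|$.
So a uniform point of $W'$ agrees with $x$ on $I$ with probability at most
\[
\frac{2\Delta_I}{|W'|}\le\frac{2\Lambda}{|\pi_IW'|}.
\]
If $x\in\grid(A)$, then each coordinate can be assigned to an entry of $A$ that agrees with $x$ there.
There are $s^r$ assignments.
Each partitions $[r]$ into at most $r$ blocks $I$, which are assigned to independent entries, and $\prod_I|\pi_IW'|\ge|W'|$.
Therefore $\Pr[x\in\grid(A)]\le s^r(2\Lambda)^r/|W'|\le\Gamma/|W|$.
\end{proof}

The next lemma is the core of the proof.
There may be exponentially many sublevel sets, so a union bound over them is too costly.
We take a union bound over a small family of containers instead.
We then show that a sublevel set violating the lemma could be trapped in smaller and smaller containers.

\begin{lemma}\label{lem:net}
For every $n\ge1$, there is a nonempty set $N\subseteq[M]$ with $|N|\le n\polylog M$ and the following property.
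Let $L$ be a slice, and let $S=\{f\le y\}$ for some $f\in\F$ and some $y$.
If $S$ has density $p\ge2n^{-r}$ in $L$, then for some free coordinate $j$, it has density at least $\gamma p$ in $L_j=\{x\in L:x_j\in N\}$.
\end{lemma}

\begin{proof}
Write $u$ and $u_j$ for the uniform distributions on $L$ and $L_j$.
Let
\[
\delta=\frac1{16r(s+1)\Lambda},\qquad \ell=\Big\lceil\frac{r\log M}{\delta}\Big\rceil .
\]
A \emph{container} in $L$ is a set $Z$ with $u(Z)\ge2n^{-r}$ that is obtained from $L$ by removing at most $\ell$ cuts.
There are $M^{O(\ell)}$ pairs $(L,Z)$.

\emph{Step 1: every container has a part that is spread along one coordinate.}
Call $a\in[M]$ \emph{heavy} for the free coordinate $j$ if $u(Z\mid x_j=a)>n\,u(Z)$.
By Markov's inequality, at most a fraction $1/n$ of the values are heavy for $j$.
The points whose $r$ free coordinates are all heavy thus have measure at most $n^{-r}\le u(Z)/2$.
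So for some $j$, the set $Z'=\{x\in Z:x_j\text{ is not heavy for }j\}$ satisfies $u(Z')\ge u(Z)/(2r)$.
Fix such $j$ and $Z'$ for each pair $(L,Z)$.

\emph{Step 2: the choice of $N$.}
Let $h=\lceil Cn\ell\delta^{-2}\log M\rceil$ for a large constant $C$.
If $h\ge M$, then $N=[M]$ proves the lemma.
Otherwise, let $N$ be a uniformly random subset of $[M]$ of size $h$.
For $E\subseteq Z'$, the quantity $u_j(E)$ is the average over $a\in N$ of the numbers $u(E\mid x_j=a)$.
As $a$ ranges over $[M]$, these numbers lie in $[0,n\,u(Z)]$ and have mean $u(E)\le u(Z)$, so their variance is at most $n\,u(Z)^2$.
Bernstein's inequality remains valid for sampling without replacement \citep[Theorem~4]{hoeffding1963}.
It shows that
\begin{equation}\label{eq:approx}
|u_j(E)-u(E)|\le\delta\,u(Z)
\end{equation}
except with probability at most $2e^{-h\delta^2/(3n)}$.
By a union bound, we can fix $N$ so that \eqref{eq:approx} holds for every pair $(L,Z)$, both for $E=Z'$ and for $E=Z'\cap D$ with $D$ any cut.

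\emph{Step 3: shrinking a container.}
Suppose that $L$ and $S=\{f\le y\}$ violate the lemma.
That is, $u(S)\ge2n^{-r}$, and $u_j(S)<\gamma u(S)$ for every free coordinate $j$.
Let $Z\supseteq S\cap L$ be a container.
We claim that some cut $D$ is disjoint from $S$ and satisfies $u(Z\cap D)\ge\delta u(Z)$.

Take $j$ and $Z'$ from Step~1, and let $W=Z'\cap L_j$.
By \eqref{eq:approx},
\[
u_j(W)\ge\frac{u(Z)}{4r}\ge\frac{u(S)}{4r}.
\]
Take $W'$ and the random list $A$ from Lemma~\ref{lem:spread}.
Since $L_j$ is a product set, it contains $\grid(A)$.
Hence
\[
\Pr[\grid(A)\text{ meets }S]\le\Gamma\,\frac{|S\cap L_j|}{|W|}=\Gamma\,\frac{u_j(S)}{u_j(W)}\le4r\Gamma\gamma=\frac1{2s+2}.
\]
By Lemma~\ref{lem:cut}, the expected density of $\cut_f(L,A)$ in $W'$ is at least $1/(s+1)$.
So there is a list $A$ such that $\grid(A)$ avoids $S$ and $D=\cut_f(L,A)$ has density at least $1/(2s+2)$ in $W'$.
On $D$ we have $f\ge\min_{\grid(A)}f>y$, so $D$ is disjoint from $S$.
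Also,
\[
u_j(Z'\cap D)\ge\frac{u_j(W)}{(2s+2)\Lambda}\ge2\delta\,u(Z).
\]
Applying \eqref{eq:approx} once more proves the claim.

Start with $Z=L$ and replace $Z$ by $Z\setminus D$ a total of $\ell$ times.
Each set obtained contains $S\cap L$ and is therefore a container.
The last one has measure at most $(1-\delta)^\ell<M^{-r}$, so it is empty.
This is a contradiction.
\end{proof}

\subsection{Upper Bound on the Number of Evaluations}\label{sec:upper}

\begin{lemma}\label{lem:grid}
For every $T\ge1$, there is a randomized procedure on $[M]^d$ that makes at most $T^{1-r/d}\polylog M$ evaluations and has the following property.
For every $f\in\F$, it misses any given sublevel set of density $p$ in $[M]^d$ with probability at most $(1-2p)_+^T$.
\end{lemma}

\begin{proof}
Let $\beta=\frac14(\gamma/(2r))^d$ and $n=\lceil T^{1/d}+4/\beta\rceil$, and take $N$ from Lemma~\ref{lem:net}.
For $I\subseteq[d]$, let $u^I$ be the uniform distribution on the points of $[M]^d$ whose coordinates in $I$ lie in $N$.
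The procedure applies Lemma~\ref{lem:solve} to two families of slices.
\begin{enumerate}[label=(\roman*)]
\item Every slice whose $d-r$ fixed coordinates all lie in $N$.
\item For each pair of disjoint sets $I,J\subseteq[d]$ with $|J|=r$, the slices with free coordinates $J$ through $\lceil4T/(\beta n^r)\rceil$ independent draws from $u^I$.
\end{enumerate}
Each family has at most $T^{1-r/d}\polylog M$ members.
The procedure finds a sublevel set whenever one of these slices meets it.

Let $S$ be a sublevel set of density $p>0$.
Choose a largest set $I$ such that
\[
|I|\le d-r\qquad\text{and}\qquad u^I(S)\ge\Big(\frac\gamma{2r}\Big)^{|I|}p .
\]
The empty set qualifies.
If $|I|=d-r$, then a slice in family (i) meets $S$, and we never miss.

Otherwise, choose $J$ disjoint from $I$ with $|J|=r$.
Let $L$ be the slice with free coordinates $J$ through a draw from $u^I$, and let $p_L$ be the density of $S$ in $L$.
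Then $\E p_L=u^I(S)$.
Likewise, for $j\in J$, the expected density of $S$ in $L_j$ is $u^{I\cup\{j\}}(S)$.
Lemma~\ref{lem:net} and the maximality of $I$ give
\[
\gamma\,\E\big[p_L\mathbf 1\{p_L\ge2n^{-r}\}\big]\le\sum_{j\in J}u^{I\cup\{j\}}(S)\le\frac\gamma2\,u^I(S).
\]
So the slices with $p_L<2n^{-r}$ carry at least half of $u^I(S)$, and
\[
2n^{-r}\Pr[p_L>0]\ge\tfrac12u^I(S)\ge2\beta p .
\]
Thus $L$ meets $S$ with probability at least $\beta n^rp$.
Since $\beta n^r\ge4$, this forces $p\le1/4$.
Family (ii) then misses $S$ with probability at most $e^{-4pT}\le(1-2p)^T$.
\end{proof}

\begin{lemma}\label{lem:dominate}
For every product distribution $P$ on $X$ and every $T\ge1$, some procedure with at most $T^{1-r/d}\polylog(2T)$ evaluations dominates $T$ draws from $P$.
\end{lemma}

\begin{proof}
Let $M=2dT$.
Draw all the entries $\xi_j(a)$ independently from the marginals of $P$, and run the procedure of Lemma~\ref{lem:grid}.
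Fix $f$ and $y$, and let $p(\xi)$ be the density of $S=\{f\le y\}$ in $[M]^d$.
We miss $S$ with probability at most $\E(1-2p(\xi))_+^T$.

For comparison, choose $x^1,\ldots,x^T\in[M]^d$ independently of $\xi$, sampling each coordinate separately and without replacement.
Then $\xi(x^1),\ldots,\xi(x^T)$ are independent draws from $P$.
Given $\xi$ and the earlier points, $x^t$ is uniform on a subset of $[M]^d$ of density at least $(1-T/M)^d\ge1/2$.
So it lies in $S$ with conditional probability at most $2p(\xi)$.
It follows that $P(f>y)^T\ge\E(1-2p(\xi))_+^T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

The lower bounds are Lemma~\ref{lem:lower}, and round robin gives the upper bound in (A).
For (B), apply Lemma~\ref{lem:dominate} with $r=m-1$ independently to each $P_k$.
For (C), take $r=d$.
Draw $T$ points from each $P_k$ without evaluating them, and use their coordinates as the lists $\xi_j$, with $M=\max\{KT,2\}$.
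Lemma~\ref{lem:solve} minimizes $f$ over this grid, which contains all $KT$ points.

In each case, the best value $Y$ satisfies $\Pr[Y>y]\le\prod_kP_k(f>y)^T$ for all $y$.
An oracle that makes $T$ adaptive draws cannot do better than the best of $T$ draws from every distribution.
So $\E Y$ is at most the expected cost of any such oracle, and in particular $\E Y\le V_T$.
The procedures use only comparisons.
To remove the knowledge of $T$ in (B) and (C), run them for $T=1,2,4,\ldots$ in turn.
This changes only the constant $C$. \qed

\subsection{Proof of Theorem~\ref{thm:spectrum}}\label{sec:proofspectrum}

By Theorem~\ref{thm:main}, the exponent is $0$ if $m=\infty$, and otherwise it lies in $[1/m,1-(m-1)/d]$.
This interval is $\{1\}$ for $m=1$ and $\{1/d\}$ for $m=d$.
For $2\le m\le d-1$, it is contained in $[1/(d-1),1-1/d]$.
So every exponent lies in $\Theta_d$.

The constant functions have exponent $0$, and Example~\ref{ex:plateau} has exponent $1$.
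For the other values, we use the classes of Example~\ref{ex:needles} and the following lemma, which is proved in Appendix~\ref{app:sets}.

\begin{lemma}\label{lem:sets}
For every $\theta\in\Theta_d\setminus\{0,1\}$, there are a constant $B$ and sets $H_n\subseteq[n]^d$, for $n\ge1$, such that $|H_n|\ge n^{d\theta}/2$ and $|H_n\cap G|\le B|G|^\theta$ for every finite product set $G$.
\end{lemma}

Translate the cubes $[n]^d$ inside $\mathbb N^d$ so that they use disjoint ranges in every coordinate, and let $H$ be the union of the translated sets $H_n$.
Suppose that the $j$th side of a finite product set $G$ has $b_{n,j}$ values in the range of the $n$th cube.
Since $d\theta\ge1$, H\"older's inequality gives
\[
|H\cap G|\le B\sum_n\prod_jb_{n,j}^\theta\le B\Big(\sum_n\prod_jb_{n,j}^{1/d}\Big)^{d\theta}\le B|G|^\theta .
\]

For the lower bound, let $n=\lfloor T^{1/d}\rfloor$, and let every $P_k$ be uniform on the $n$th cube.
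Consider the objectives that equal $0$ at one point of $H_n$ and $1$ elsewhere.
Each has $V_T\le1/e$.
A policy with at most $|H_n|/2$ evaluations misses one of these needles with probability at least $1/2$.
So $T\rho_T(\F_H)\ge|H_n|/2\ge n^{d\theta}/4$, which is of order $T^\theta$.

For the upper bound, let $P$ be a product distribution.
Group the values of coordinate $j$ according to the interval $(2^{-l_j-1},2^{-l_j}]$ that contains their marginal probability.
A choice of $l_1,\ldots,l_d$ with sum $l$ gives a product set with at most $2^{l+d}$ points, each of mass at most $2^{-l}$.
Since $0<\theta<1$,
\begin{equation}\label{eq:needlesum}
\sum_{x\in H}\min\{1,TP(x)\}\le B\sum_{l\ge0}(l+1)^d\,2^{\theta(l+d)}\min\{1,T2^{-l}\}=O\big(T^\theta\log^d(2T)\big).
\end{equation}
Lay intervals of lengths $\min\{1,TP(x)\}$, for $x\in H$, end to end.
Evaluate the points whose intervals meet a uniformly shifted copy of $\mathbb Z$, together with one arbitrary feasible point.
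The number of evaluations exceeds the sum in \eqref{eq:needlesum} by at most two.
Each $x\in H$ is evaluated with probability at least $\min\{1,TP(x)\}\ge1-(1-P(x))^T$, so this procedure dominates $T$ draws from $P$.
Applying it to each $P_k$ shows that $\F_H$ has exponent $\theta$. \qed

\section{Related Work}

Extreme bandits go back to \citet{cicirello2005}.
Positive results for them assume something about the tails of the cost distributions, such as approximate Pareto behavior \citep{carpentier2014}, a dominating tail \citep{baudry2022}, or enough mass near the best attainable value \citep{balef2025}.
These policies aim to match the best distribution.
We place the assumption on the objective, as \citet{nishihara2016} proposed, and ask by how much the best distribution can be beaten.

The no free lunch theorem of \citet{wolpert1997} and its sharpening by \citet{schumacher2001} describe classes on which all optimizers perform equally.
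They do not quantify the gain that is available on other classes.

The closest techniques come from active learning.
Haystacks are an analogue for optimization of the star number of \citet{hanneke2015} and the inference dimension of \citet{kane2017}.
Those parameters separate logarithmic from linear query complexity over arbitrary distributions.
Lemmas~\ref{lem:hide} and~\ref{lem:cut} adapt the lower bound for local queries and the symmetrization argument of \citet{kane2017}.
Lemma~\ref{lem:solve} is a sample-and-prune procedure of the kind used there and by \citet{clarkson1995}, derandomized by a union bound in the manner of \citet{kane2019}.
For $d=1$, our results need little beyond these ideas.
\citet{malherbe2016} brought methods from active learning to comparison-based global optimization, and \citet{cohenaddad2025} applied the inference framework to linear objectives.
What is new here concerns product spaces: the polynomial gaps, the spectrum $\Theta_d$, and stochastic domination of random search through Lemma~\ref{lem:net}.
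The proof of that lemma borrows the idea of a small family of containers from extremal combinatorics \citep{kleitman1982,balogh2015,saxton2015}.

\citet{brukhim2025} show that no combinatorial dimension characterizes the query complexity of finding a near-optimal point on a fixed domain.
Their argument makes the value at one extra point reveal the optimum.
Our model avoids this obstruction because a guarantee must hold on every feasible set, including those that omit the revealing point.

\citet{demaine2005} study the number of probes needed to optimize a two-dimensional array exactly under unimodality assumptions on its rows and columns.
\citet{pushak2022} and \citet{cutkosky2023} report evidence of unimodality in hyperparameter landscapes.

\section{Discussion}

We have determined which ordinal assumptions allow a policy to beat random search uniformly, and which exponents are possible.
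For the assumption suggested by \citet{nishihara2016}, the answer depends on plateaus.
Coordinate-wise quasiconvexity alone gives no gain.
Without plateaus above the minimum, it gives a factor of about $T^{1/d}$, which is the smallest gain that any ordinal assumption can give.
If an assumption is in doubt, alternating its policy with round robin preserves both guarantees up to a factor of two.

These results count evaluations of a noiseless objective in fixed dimension.
Apart from Lemma~\ref{lem:lines}, we make no claim about computation, and our powers of the logarithm grow quickly with $d$.
The general lower bounds use finite feasible sets, so a class may be easier on one particular search space than it is in the worst case.
For $2\le m\le d-1$, the haystack dimension confines the exponent to an interval but does not determine it.
It would be interesting to find a finer invariant that does, and to obtain a similar classification when the instance is fixed and $T\to\infty$.

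\appendix

\section{Proof of Lemma~\ref{lem:sets}}\label{app:sets}

For $\theta=1/d$, take the diagonal.
Its intersection with $G$ is no larger than the shortest side of $G$.
For $\theta=1-1/d$, take the points whose coordinates sum to $0$ modulo $n$.
Each axis-parallel line contains at most one of them, so $|H_n\cap G|$ is at most $|G|$ divided by the longest side of $G$.

Now let $1/(d-1)\le\theta<1-1/d$.
Put $\alpha=d(1-\theta)\in(1,d-1)$ and $t=\lceil\alpha\rceil$.
We have $t\theta\ge1$.
This is clear if $t=d-1$.
Otherwise $2\le t\le d-2$, and $t\theta\ge t(d-t)/d\ge2(d-2)/d\ge1$.

Let $H_n$ contain each point of $[n]^d$ independently with probability $n^{-\alpha}$.
Its size is binomial with mean $n^{d\theta}\ge1$.
By the Paley--Zygmund inequality, $|H_n|\ge n^{d\theta}/2$ with probability at least $1/8$.
It suffices to show that the second property fails with probability less than $1/8$.

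If it fails for $G$, then it also fails for $\grid(H_n\cap G)$.
So there are an integer $k>B$ and a product set in $[n]^d$ that contains $k$ points of $H_n$, has side lengths $b_1,\ldots,b_d\le\min\{k,n\}$, and has size $v=\prod_jb_j$ with $Bv^\theta<k$.
For given $k$ and $b_1,\ldots,b_d$, the probability of this is at most
\begin{equation}\label{eq:firstmoment}
\Big(\frac{e\,v\,n^{-\alpha}}k\Big)^k\prod_{j=1}^d\binom n{b_j}.
\end{equation}
Let $w=\min\{v^\theta,n\}$ and $z=n/w\ge1$.
Since $v^{1/d}\le w$,
\[
\frac{v\,n^{-\alpha}}k\le\frac1B\Big(\frac{v^{1/d}}n\Big)^\alpha\le\frac{z^{-\alpha}}B .
\]
Next we use $\binom nb\le(en/b)^b$, whose right side increases on $(0,n]$.
If $b_j\le w$, then $\binom n{b_j}\le(ez)^w\le(ez)^{k/B}$.
If $b_j>w$, then $\binom n{b_j}\le(ez)^k$.
The second case forces $w=v^\theta$.
It occurs for at most $t-1$ indices, since otherwise $v>v^{t\theta}\ge v$.

Take $B$ so large that $t-1+d/B\le\alpha$.
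Then \eqref{eq:firstmoment} is at most $(ez^{-\alpha}/B)^k(ez)^{\alpha k}\le(e^d/B)^k$.
The total failure probability is at most $\sum_{k>B}k^d(e^d/B)^k$.
This is less than $1/8$ for large $B$, independently of $n$. \qed

\section{Proof of Theorem~\ref{thm:sweet}}\label{app:sweet}

For the upper bound, apply Lemma~\ref{lem:lines} to each $P_k$ with $n=\lceil T^{1/d}\rceil$.
Every comb has a random offset, so all evaluations are feasible almost surely.

For the lower bound, let $P_k$ be uniform on the cube of side $1/K$ with lowest corner $((k-1)/K,(K-k)/K,0,\ldots,0)$.
These cubes have disjoint interiors, and their lowest corners have the same coordinate sum.
Let $n=\lfloor T^{1/d}/(4d)\rfloor$, and divide each cube into $n^d$ cells of side $2h$, where $h=1/(2Kn)$.
The centers of the cells have at most $dn$ different coordinate sums.
So there is a number $c$ such that each cube has at least $n^{d-1}/d$ cells whose center $z$ has coordinate sum $c$.
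For these centers, define
\[
g_0(x)=\Big|\sum_jx_j-c\Big|,\qquad g_z(x)=g_0(x)-\tfrac12\big(h-\|x-z\|_\infty\big)_+ .
\]
Along an axis-parallel line, $g_0$ has slope $-1$ and then slope $+1$, and the subtracted term is $\frac12$-Lipschitz.
So $g_z$ strictly decreases and then strictly increases, where either part may be empty.

Outside the open cell of $z$, we have $g_z=g_0\ge0$.
If $\|x-z\|_\infty\le h/(4d)$, then $g_z(x)\le h/4-3h/8=-h/8$.
This small cube has mass $(4dn)^{-d}\ge1/T$ under one of the $P_k$.
Choose a continuous, strictly increasing $\varphi\colon\mathbb R\to[0,1]$ with $\varphi(-h/8)=1/20$ and $\varphi(0)=19/20$.
Then $\varphi\circ g_z\in\mathcal S$, and on this objective $V_T\le1/20+1/e$.

Run a policy on $\varphi\circ g_0$ for $\lfloor Kn^{d-1}/(2d)\rfloor$ steps.
For some $z$, it avoids the open cell of $z$ with probability at least $1/2$.
It does the same on $\varphi\circ g_z$, where its expected cost is then at least $19/40>V_T$.
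Hence $T\rho_T(\mathcal S)\ge Kn^{d-1}/(2d)$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\emph{Lower bound.}
Let $b$ be the largest integer with $b^m<1/\epsilon$, so that $b\ge\epsilon^{-1/m}/2$.
Take a haystack $A$ of size $b$ in an $m$-slice, and let $P_1$ be uniform on $\grid(A)$.
Each $a\in A$ has mass greater than $\epsilon$.
So on the objective $f_a$, a policy fails whenever it stays in $G_a$.
By Lemma~\ref{lem:hide}, which does not use ordinality, $Q_\epsilon\ge0.95\,b/m\ge\epsilon^{-1/m}/(3m)$.

\emph{Upper bound.}
Let $y$ be the least number with $P_1(f\le y)\ge\epsilon$, let $S=\{f\le y\}$, and let $p=P_1(S)\ge\epsilon$.
Since $P_1(f<y)\le\epsilon$, it suffices to evaluate a point of $S$.
If $m=1$, use $\lceil3/\epsilon\rceil$ random draws.
Otherwise, let $r=\min\{m-1,d\}$, and let $s$ bound the size of the haystacks in $r$-slices.

Let $M=\lceil400d/\epsilon\rceil$, and draw the lists $\xi_j$ as in Lemma~\ref{lem:dominate}.
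Two points of $[M]^d$ that differ in every coordinate stand for independent configurations.
So the density $p(\xi)$ of $S$ has mean $p$ and variance at most $pd/M$.
By Chebyshev's inequality, $p(\xi)\ge\epsilon/2$ with probability at least $0.99$.

Shearer's inequality \citep{chung1986} states that if every coordinate belongs to $t$ of the sets $I_1,\ldots,I_k$, then $|U|^t\le\prod_i|\pi_{I_i}U|$ for every $U\subseteq[M]^d$.
Apply it to $S$ and all sets of size $d-r$.
It follows that for some set $J$ of $r$ coordinates, at least a fraction $p(\xi)^{1-r/d}$ of the slices with free coordinates $J$ meet $S$.
(For $r=d$ this is trivial.)
For every $J$ of size $r$, draw $\lceil5(2/\epsilon)^{1-r/d}\rceil$ such slices uniformly.
When $p(\xi)\ge\epsilon/2$, one of them meets $S$ with probability at least $1-e^{-5}>0.99$.

It remains to minimize $f$ on each chosen slice $L$.
Define cuts as in Section~\ref{sec:slices}, but require $g=f$ on $\grid(A)$ instead of equality of the orders.
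Lemma~\ref{lem:cut} then follows directly from Definition~\ref{def:haystack}.
Start with $Z=L$.
While $Z$ is nonempty, draw a list $A$ of $s$ uniform points of $Z$, evaluate $\grid(A)$, and remove the resulting cut from $Z$.
Each round multiplies $\E|Z|$ by at most $s/(s+1)$.
So if we stop after $O(\log M)$ rounds, then with probability at least $0.99$ the set $Z$ is empty and we have evaluated a minimizer.
We need this only for the first slice that meets $S$.
The total failure probability is at most $0.03$, and the number of evaluations is $O(\epsilon^{-1+r/d}\log(2/\epsilon))$.

\emph{Exponents.}
These bounds place every exponent in $\Theta_d$, as in Section~\ref{sec:proofspectrum}.
The constant functions and Example~\ref{ex:plateau} attain $0$ and $1$.
For any other $\theta\in\Theta_d$, take the class $\F_H$ of Section~\ref{sec:proofspectrum}.
It suffices to evaluate one arbitrary point and every $x\in H$ with $P_1(x)>\epsilon$.
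By \eqref{eq:needlesum} with $T=\lceil1/\epsilon\rceil$, there are $O(\epsilon^{-\theta}\log^d(2/\epsilon))$ such points.
Conversely, let $P_1$ be uniform on the $n$th cube, where $n$ is the largest integer with $n^d<1/\epsilon$.
A policy must then find any needle in $H_n$ with probability $0.95$, which takes at least $0.95|H_n|$ evaluations.
This is of order at least $\epsilon^{-\theta}$. \qed

\end{document}
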